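# A note on the pointwise risk of monotone modifications of function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer (2007) showed that any estimator of an increasing function can be made increasing without loss in its uniform rate. We ask whether the maximal pointwise mean squared error can be preserved in the same generality, and show that no method achieves this. On $N$ points the smallest possible worst-case inflation factor lies between $\frac12\log N-\frac14$ and $\frac12\log N+1$. Isotonic least squares satisfies the upper bound under arbitrary dependence. For increasing functions in a Hölder ball of order $\beta$, a pointwise risk $c^2$ becomes $(1+o(1))(2\beta)^{-1}c^2\log(1/c)$ in the worst case under the best modification, whereas rearrangement can turn it into a risk of order $c^{4\beta/(2\beta+1)}$. If the law of the error vector is known to be one of $m$ given laws, a factor of order $1+\log m$ suffices, however large $N$ is.

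MSC 2020: 62G05, 62C20
KEYWORDS: isotonic regression, maximal inequality, monotonicity, pointwise risk, rearrangement

## 1 Introduction

An estimator $\hat g$ of an increasing function $g$ is often not increasing, and it is common to repair this in a second step. The classical repair is the least squares projection, see Barlow, Bartholomew, Bremner and Brunk (1972). Dette, Neumeyer and Pilz (2006) proposed a smoothed rearrangement instead. Neumeyer (2007) observed that rearrangement can be analysed without knowing how $\hat g$ was obtained: her modification $\hat g_I$ satisfies $\|\hat g_I-g\|_\infty\le5\|\hat g-g\|_\infty$ for every $\hat g$.

Several results of the same generality are now available. Rearrangement does not increase any $L^p$-error (Chernozhukov, Fernández-Val and Galichon, 2009). Yang and Barber (2019) characterize the norms in which the isotonic projection is a contraction. Westling, van der Laan and Carone (2020) show that the projection on a grid preserves the uniform error and the coverage of simultaneous bands there. All these statements concern the error curve as a whole. Frequently, however, what is known about an estimator is a bound for its bias and variance at each point, that is, a bound for

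$$R(\hat g,g)=\sup_x E\big(\hat g(x)-g(x)\big)^2. \tag{1.1}$$

Is there a monotone modification that inherits such a bound from every estimator?

We show that there is none, and we determine the unavoidable loss. On $N$ points the contraction inequalities bound the inflation of (1.1) by $N$, and for sorting this is exact. The smallest factor that any method can guarantee is $\frac12\log N+O(1)$, and least squares attains it. For pointwise error probabilities the factor is $\log_2N+O(1)$. We also find the exact asymptotic loss over Hölder balls on $[0,1]$, where Neumeyer's estimators can lose a power of the rate. Finally, we trace the logarithm to ignorance of the error distribution. All lower bounds concern the worst case over targets and initial estimators, and a particular estimator may lose nothing.

Earlier pointwise results rest on the structure of the errors. For independent normal observations, isotonic regression improves every coordinate (Lee, 1981; Kelly, 1989), and Hwang and Peddada (1994) study elliptical errors. Zhang (2002) bounds average risks, also under dependence, by way of one-sided maxima of error averages. For limit distributions of rearranged estimators see Anevski and Fougères (2019) and, for flat targets, Dette, Kroll and Volgushev (2026).

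The closest results in spirit come from other fields. Abowd et al. (2021) show that requiring nonnegativity inflates the per-query mean squared error of differentially private counts. Saks and Seshadhri (2010) and Bhattacharyya et al. (2012) study how many values of a function must be read to compute one value of a monotone correction. Our lower bounds apply to methods that read all values.

Section 2 defines the modifications. The results are stated and discussed in Section 3 and proved in Section 4.

## 2 Monotone modifications and their pointwise risk

The domain is either $\{1,\dots,N\}$ or $[0,1]$, and increasing means nondecreasing. An estimator is any jointly measurable random function on the domain. Besides (1.1) we use

$$Q_z(\hat g,g)=\sup_xP\big(|\hat g(x)-g(x)|>z\big),\qquad z>0.$$

A *monotone modification* is a measurable, possibly randomized, rule $T$ that turns a function into an increasing function. It may depend on everything that is given in a statement, such as $N$, $z$ or a bound for the risk, but not on the unknown $g$ or the unknown law of $\hat g$. We need three kinds.

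*Rearrangement.* Let $K$ be the distribution function of a symmetric density, let $a>0$, and put

$$\Phi(\hat g)(y)=\int_0^1I\{\hat g(t)\le y\}\,dt,\qquad \Psi(\hat g)(y)=\int_0^1K\Big(\frac{y-\hat g(t)}a\Big)\,dt .$$

The estimators of Neumeyer (2007) are

$$\hat g_I(x)=\hat g(0)+\int_{\hat g(0)}^{\hat g(1)}I\{\Phi(\hat g)(y)\le x\}\,dy$$

and $\hat g_{SI}$, which has $\Psi$ in place of $\Phi$. We read the integral as zero if $\hat g(0)>\hat g(1)$.

*Least squares.* For $f\in\mathbb R^N$ and positive weights $w_1,\dots,w_N$, let $\bar f[k,l]$ be the weighted mean of $f(k),\dots,f(l)$. The weighted isotonic regression is

$$\Pi_w(f)(i)=\max_{k\le i}\min_{l\ge i}\bar f[k,l], \tag{2.1}$$

and we write $\Pi$ when the weights are equal. For bounded measurable $f$ on $[0,1]$, let $\Pi(f)$ be the left derivative (at $0$, the right derivative) of the greatest convex minorant of $t\mapsto\int_0^tf$. The two definitions agree when vectors are identified with step functions on $N$ equal cells; see Barlow et al. (1972, Chapter 1).

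*Bisection.* For $f\in\mathbb R^N$ define $B(f)$ recursively, starting from the block $\{1,\dots,N\}$. At the middle index $i$ of the current block (the left one if there are two), let $B(f)(i)$ be $f(i)$ truncated to the interval between the values already assigned at the two neighbours of the block. A missing neighbour imposes no restriction. Then treat the blocks to the left and right of $i$ in the same way. The result is increasing, and the recursion has at most $1+\log_2N$ levels. Tree constructions of this kind are standard in local reconstruction, see Saks and Seshadhri (2010).

## 3 Main results and applications

We begin with a finite domain. Nothing is assumed about the joint law of the errors.

**Theorem 3.1** *Let $N\ge2$.*

**(a)** *For every increasing $g\in\mathbb R^N$ and every estimator $\hat g$,*

$$R(\Pi(\hat g),g)\le\big(\tfrac12\log N+1\big)R(\hat g,g).$$

*For every monotone modification $T$ there are an increasing $g$ and an unbiased estimator $\hat g$ with $0<R(\hat g,g)<\infty$ and*

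$$R(T(\hat g),g)\ge\big(\tfrac12\log N-\tfrac14\big)R(\hat g,g).$$

**(b)** *For every increasing $g\in\mathbb R^N$, every estimator $\hat g$ and every $z>0$,*

$$Q_z(B(\hat g),g)\le(\log_2N+1)\,Q_z(\hat g,g).$$

*For every $z>0$ and every monotone modification $T$ there are an increasing $g$ and an estimator $\hat g$ with $Q_z(\hat g,g)>0$ and*

$$Q_z(T(\hat g),g)\ge(\log_2N-2)\,Q_z(\hat g,g).$$

For comparison, the factor in (a) for sorting is exactly $N$. It is at most $N$ because sorting does not increase the largest absolute error. Equality holds when $g=0$ and $\hat g$ is a randomly chosen standard basis vector.

Now consider the domain $[0,1]$. Fix $\beta,L>0$ and let $q$ be the largest integer smaller than $\beta$. Let $\mathcal G$ be the class of increasing functions with $\|g^{(j)}\|_\infty\le L$ for $0\le j\le q$ and $|g^{(q)}(x)-g^{(q)}(y)|\le L|x-y|^{\beta-q}$. The guarantee that $T$ offers for an initial risk $c^2$ is

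$$W_c(T)=\sup\big\{R(T(\hat g),g):\ g\in\mathcal G,\ R(\hat g,g)\le c^2\big\}.$$

Let $P_N$ be the orthogonal projection in $L^2[0,1]$ onto the piecewise polynomials of degree at most $q$ on $N$ equal cells. Constants $C$ depend only on $\beta$ and $L$.

**Theorem 3.2** **(a)** *As $c\to0$,*

$$\inf_TW_c(T)=c^2\Big(\frac1{2\beta}\log\frac1c+O\Big(\log\log\frac1c\Big)\Big).$$

*The upper bound is attained by $\Pi\circ P_N$ with $N=\lceil(c^{-2}\log(1/c))^{1/(2\beta)}\rceil$.*

**(b)** *If the condition $R(\hat g,g)\le c^2$ in the definition of $W_c$ is replaced by $\sup_xE\exp\{(\hat g(x)-g(x))^2/c^2\}\le2$, then $\inf_TW_c(T)$ has the exact order $c^2\log\log(1/c)$ as $c\to0$.*

**(c)** *If $\mathcal G$ in the definition of $W_c$ is replaced by the class of all increasing $g:[0,1]\to[0,1]$, then $\inf_TW_c(T)=1/4$ for every $c>0$.*

Thus sub-Gaussian tails reduce the loss but do not remove it. Without smoothness, no modification has a better guarantee than the constant $1/2$, however accurate the initial estimator is. The loss in (a) is not caused by rare events. The proof produces an error of at least $(1+o(1))\,c\,(\beta^{-1}\log(1/c))^{1/2}$ at a nonrandom point with probability at least $1/4-o(1)$.

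Rearrangement loses much more.

**Theorem 3.3** *Let $0<c\le1$.*

**(a)** *There are $g\in\mathcal G$ and an estimator $\hat g$ with $R(\hat g,g)\le c^2$ such that, with probability one and for every choice of $K$ and $a$,*

$$\min\{\hat g_I(\tfrac12),\hat g_{SI}(\tfrac12)\}-g(\tfrac12)\ge C^{-1}c^{2\beta/(2\beta+1)}.$$

**(b)** *If $\beta\le1$, $g\in\mathcal G$ and $R(\hat g,g)\le c^2$, then $R(\hat g_I,g)\le Cc^{4\beta/(2\beta+1)}$.*

The reason for the difference is that rearrangement ignores where an error occurs. Least squares discounts an error according to its distance from the point of estimation, as Proposition 4.1 below makes precise.

In the example behind Theorem 3.1 (a), the law of $\hat g-g$ changes with $g$. Our last result shows that this is essential. Neumeyer (2007) transforms the argument of $g$ in order to treat unbounded supports. On a finite domain such a transformation corresponds to a choice of weights, and suitable weights remove the dependence on $N$.

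**Theorem 3.4** *Let $c>0$.*

**(a)** *Let $Z^1,\dots,Z^m$ be random vectors in $\mathbb R^N$ with $EZ^k(i)^2\le c^2$ for all $k$ and $i$. For every $\varepsilon>0$ there are positive weights $w$ such that, for all increasing $g$ and all $k$,*

$$R(\Pi_w(g+Z^k),g)\le(4+8\log m+\varepsilon)\,c^2.$$

**(b)** *For $2\le m\le N+1$ there are such vectors $Z^1,\dots,Z^m$ for which every monotone modification $T$ satisfies $R(T(g+Z^k),g)\ge\frac12(\log m-1)c^2$ for some increasing $g$ and some $k$.*

In particular, for a known error law a factor $4+\varepsilon$ suffices, whatever the dependence and the shape of the law. The weights come from a fixed point theorem, and we do not claim that the constants $4$ and $8$ are optimal.

We mention three applications. First, take any statistical model whose parameter of interest is an increasing vector in $\mathbb R^N$. Admitting only increasing estimators multiplies the minimax value of (1.1) by at most $\frac12\log N+1$. In the model of Proposition 4.2 it multiplies it by at least $\frac12\log N-\frac14$.

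Second, suppose that $g\in\mathcal G$ and that a bias and variance calculation gives $R(\hat g,g)\le c_n^2$ with $c_n\asymp n^{-\beta/(2\beta+1)}$. With $N$ chosen as in Theorem 3.2 (a), the increasing estimator $\Pi(P_N\hat g)$ satisfies

$$R(\Pi(P_N\hat g),g)\le\frac{1+o(1)}{4\beta+2}\;c_n^2\log n.$$

No mixing condition, higher moment or uniform rate is required. If instead $\beta=1$ and $c_n^2=1/n$, the best guarantee is $(1+o(1))(\log n)/(4n)$, while that of $\hat g_I$ has the order $n^{-2/3}$.

Third, if the intervals $\hat g(i)\pm z$ have pointwise level $1-\alpha/(\log_2N+1)$, then the increasing intervals $B(\hat g)(i)\pm z$ have pointwise level $1-\alpha$. A Bonferroni argument through simultaneous bands would require the level $1-\alpha/N$.

## 4 Proofs

Throughout, $H_N=\sum_{d=1}^N1/d$.

### 4.1 Proof of Theorem 3.1 (a).

The upper bound follows from a deterministic inequality. Bounding the positive and negative errors by separate one-sided maxima, as in Zhang (2002), would give $\log N$ in place of $\frac12\log N$. We control both signs with a single nested family of intervals.

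**Proposition 4.1** *Let $g:[0,1]\to\mathbb R$ be increasing and continuous at $x\in(0,1)$, and let $0<\delta\le1$. There are a closed interval $J\ni x$ of length $\delta$ and a function $\omega:[0,1]\to(0,1/\delta]$ with the following properties. The function $\omega$ is increasing on $[0,x]$, decreasing on $[x,1]$ and equal to $1/\delta$ on $J$, and $\int_0^1\omega=1+\frac12\log(1/\delta)$. For every bounded measurable $f$ that is continuous at $x$,*

$$(\Pi(f)(x)-g(x))^2\le\max\Big\{\operatorname*{ess\,sup}_J\,(f-g)^2,\ \int_0^1\omega\,(f-g)^2\Big\}. \tag{4.1}$$

*If $g$ is constant on an open interval of length $\delta$ containing $x$, then $J$ can be taken to be its closure.*

**Proof of Proposition 4.1.** We first construct the intervals. Put

$$G_-(u)=\int_u^x(g(x)-g(t))\,dt,\qquad G_+(v)=\int_x^v(g(t)-g(x))\,dt$$

for $u\le x\le v$, and let $[u^*,v^*]$ be the closure of $\{g=g(x)\}$. Both functions are continuous. The function $G_-$ is strictly decreasing on $[0,u^*]$ and zero on $[u^*,x]$. The function $G_+$ is zero on $[x,v^*]$ and strictly increasing on $[v^*,1]$.

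Let an interval grow continuously from $\{x\}$ to $[u^*,v^*]$, passing through the prescribed interval $J$ if there is one. Continue with the intervals $[u_\theta,v_\theta]$, $0\le\theta\le\max\{G_-(0),G_+(1)\}$, where $u_\theta\le u^*$ and $v_\theta\ge v^*$ solve

$$G_-(u_\theta)=\min\{\theta,G_-(0)\},\qquad G_+(v_\theta)=\min\{\theta,G_+(1)\}.$$

The length increases continuously and strictly from $0$ to $1$. Let $J_r$ be the member of length $r$, and set $J=J_\delta$. Since $\int_u^v(g-g(x))=G_+(v)-G_-(u)$, the family has two properties.

(i) Every $u\in[0,x)$ is the left endpoint of a member on which the mean of $g$ is at most $g(x)$.

(ii) Every $v\in(x,1]$ is the right endpoint of a member on which the mean of $g$ is at least $g(x)$.

For (i), take a member from the first stage if $u\ge u^*$, and take $\theta=G_-(u)$ otherwise. Property (ii) is symmetric.

Put $e=f-g$ and $y=\Pi(f)(x)$. We claim that

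$$|y-g(x)|\le\sup_{0<r\le1}\Big|\frac1r\int_{J_r}e\Big|. \tag{4.2}$$

The greatest convex minorant of $F(t)=\int_0^t(f-y)$ is minimal at $x$, so $F$ has minimizers $u\le x\le v$. If $x$ itself is a minimizer, then $y=f(x)$, and (4.2) follows by letting $r\to0$. Otherwise $u<x<v$. The mean of $f$ is then at least $y$ on every interval with left endpoint $u$, and at most $y$ on every interval with right endpoint $v$. Properties (i) and (ii) now give (4.2).

Finally, let $\rho(t)=\min\{r:t\in J_r\}$. Since $\{\rho\le r\}=J_r$, the map $\rho$ preserves Lebesgue measure. Define $\omega=1/\delta$ where $\rho\le\delta$, and $\omega=1/(2\rho)$ elsewhere. This function has the stated shape and integral. For $r\ge\delta$,

$$\int_{J_r}\frac1\omega=\delta^2+\int_\delta^r2s\,ds=r^2,$$

so the Cauchy–Schwarz inequality gives $(r^{-1}\int_{J_r}e)^2\le\int\omega e^2$. For $r<\delta$ the squared mean is at most $\operatorname{ess\,sup}_Je^2$. Hence (4.2) implies (4.1). □

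For the lower bound we use the following model. The parameter is $s\in\{0,\dots,N\}$, and the target is $g^s(i)=I\{i>s\}$, $1\le i\le N$. Fix $0<\gamma\le1/(2H_N)$. For each $t\in\{0,\dots,N\}\setminus\{s\}$ we observe the unordered pair $\{s,t\}$ with probability $\gamma/|s-t|$. With the remaining probability we observe $\{s\}$. The same harmonic weights on pairs of step functions occur in the lower bound of Høyer, Neerbek and Shi (2002) for quantum ordered search.

**Proposition 4.2** *In this model there is an estimator $\hat g$ with*

$$E_s|\hat g(i)-g^s(i)|^p\le\gamma/p\qquad\text{for all } s,\ i \text{ and } p\ge1. \tag{4.3}$$

*Every increasing, possibly randomized, estimator $\tilde g$ satisfies*

$$\max_sR(\tilde g,g^s)\ge\frac\gamma4(H_N-1),\qquad\max_{s,i}P_s\big(|\tilde g(i)-g^s(i)|\ge\tfrac12\big)\ge\frac\gamma2(H_N-1). \tag{4.4}$$

**Proof of Proposition 4.2.** If $\{s\}$ is observed, put $\hat g=g^s$. If $\{u,v\}$ is observed, with $d=v-u>0$, put $\hat g(i)=0$ for $i\le u$, $\hat g(i)=1$ for $i>v$, and

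$$\hat g(u+j)=1-\frac{j-1/2}d,\qquad j=1,\dots,d.$$

So $\hat g$ jumps up at both candidate positions and decreases between them.

Under $P_s$, an error at $i=s+j$, $j\ge1$, occurs only if $\{s,s+d\}$ is observed for some $d\ge j$, and its size is then $(j-\frac12)/d$. By convexity of $t\mapsto t^{-p-1}$,

$$E_s|\hat g(i)-g^s(i)|^p\le\gamma\sum_{d\ge j}\frac{(j-\frac12)^p}{d^{p+1}}\le\gamma(j-\tfrac12)^p\int_{j-1/2}^\infty\frac{dt}{t^{p+1}}=\frac\gamma p.$$

The points $i=s+1-j$ are symmetric, and (4.3) follows.

For (4.4) consider the sum of $2N$ risks

$$\sum_{s=0}^{N-1}E_s(1-\tilde g(s+1))^2+\sum_{s=1}^NE_s\,\tilde g(s)^2 .$$

A pair $\{u,v\}$ with $u<v$ has the same probability $\gamma/(v-u)$ under $P_u$ and $P_v$. Monotonicity gives

$$(1-\tilde g(u+1))+\tilde g(v)\ge1, \tag{4.5}$$

so the squares of these two terms add up to at least $1/2$. The sum of risks is therefore at least

$$\frac\gamma2\sum_{d=1}^N\frac{N+1-d}d\ge\frac\gamma2N(H_N-1).$$

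Division by $2N$ gives the first bound. The second follows in the same way, because one of the two terms in (4.5) is at least $1/2$. □

**Proof of Theorem 3.1 (a).** Identify vectors with step functions. Apply Proposition 4.1 with $\delta=1/N$, with $x$ the midpoint of a cell and $J$ that cell. The error $e=\hat g-g$ is constant on the cell, so $\operatorname{ess\,sup}_Je^2=\int_J\omega e^2$. Since $\omega$ is not random,

$$E(\Pi(\hat g)(x)-g(x))^2\le\int_0^1\omega\,Ee^2\le\big(1+\tfrac12\log N\big)R(\hat g,g).$$

For the lower bound use Proposition 4.2 with $\gamma\le1/(4H_N)$, so that $\{s\}$ is observed with probability $p_s\ge1/2$. By (4.3), the bias vector $b_s$ of $\hat g$ has entries of modulus at most $\gamma$. Subtract $b_s/p_s$ from $\hat g$ when $\{s\}$ is observed. The new estimator is unbiased, and its risk is positive and at most $\gamma/2+2\gamma^2$ for every $s$. Applying $T$ to it gives an increasing estimator. By (4.4), for some $s$ the ratio of the two risks is at least $(H_N-1)/(2+8\gamma)$. Since $H_N>\log N+\frac12$, the assertion follows for small $\gamma$. □

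### 4.2 Proof of Theorem 3.1 (b).

Let $\mathcal A(i)$ be the set of middle indices of those blocks of the recursion that contain $i$. It has at most $1+\log_2N$ elements. Let $l<i<r$ be the neighbours of the block with middle index $i$, as far as they exist. Then $\mathcal A(l),\mathcal A(r)\subset\mathcal A(i)$ and

$$\min\{f(i),B(f)(r)\}\le B(f)(i)\le\max\{f(i),B(f)(l)\}.$$

Since $g(l)\le g(i)\le g(r)$, induction over the levels gives

$$|B(f)(i)-g(i)|\le\max_{j\in\mathcal A(i)}|f(j)-g(j)|. \tag{4.6}$$

A union bound proves the first assertion.

For the second, let $s\in\{1,\dots,N\}$ and define the increasing vector $g^s$ by

$$g^s(i)=-3zN\ \ (i<s),\qquad g^s(s)=-3zs,\qquad g^s(i)=0\ \ (i>s).$$

Call a pair $\{u,v\}\subset\{1,\dots,N\}$ admissible if $v-u=2^k-1$ for some $k\ge1$. Under $P_s$ we observe each admissible pair containing $s$ with probability $\gamma=1/N$, and otherwise we observe $\{s\}$. On $\{s\}$ put $\hat g=g^s$. On $\{u,v\}$, $u<v$, let $\hat g$ equal $g^u$ to the left of $(u+v)/2$ and $g^v$ to the right of it.

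The vectors $g^u$ and $g^v$ agree outside $[u,v]$. Hence the pair $\{s,s\pm(2^k-1)\}$ causes errors only at the points $s\pm j$ with $2^{k-1}\le j<2^k$. These sets are disjoint, and a pair with $k=1$ causes an error of at least $3z$. Thus $Q_z(\hat g,g^s)=\gamma$.

On the other hand, $g^u(u)-g^v(v)\ge3z$ for $u<v$. No increasing vector is within $z$ of $g^u(u)$ at $u$ and also within $z$ of $g^v(v)$ at $v$. With $\nu=\lfloor\log_2N\rfloor$, counting admissible pairs gives

$$\sum_{s=1}^NP_s\big(|T(\hat g)(s)-g^s(s)|>z\big)\ge\gamma\sum_{k=1}^\nu(N+1-2^k)\ge\gamma(\nu N-2^{\nu+1})\ge\gamma N(\log_2N-2).$$

The last step uses $\theta+2^{1-\theta}\le2$ for $\theta=\log_2N-\nu\in[0,1]$. Some $s$ therefore has the asserted property. □

### 4.3 Proof of Theorem 3.2.

*Upper bound in (a).* Let $A_1,\dots,A_N$ be the cells, and put $e=\hat g-g$. By Taylor's formula, $b=\|P_Ng-g\|_\infty\le CN^{-\beta}$. The two terms of

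$$\tilde e=P_N\hat g-g=P_Ne+(P_Ng-g)$$

are orthogonal on each cell. Moreover, $\sup_{A_j}(P_Ne)^2\le CN\int_{A_j}e^2$ by the equivalence of norms on the polynomials of degree at most $q$. Hence

$$E\int_{A_j}\tilde e^2\le\frac{c^2+b^2}N,\qquad E\sup_{A_j}\tilde e^2\le C(c^2+b^2).$$

Apply Proposition 4.1 with $\delta=1/N$ at an interior point $x$ of a cell. Up to a null set, $J$ is covered by two cells. The total variation of $\omega$ is at most $2N$, so

$$\frac1N\sum_j\sup_{A_j}\omega\le\int_0^1\omega+2=3+\tfrac12\log N.$$

It follows that

$$E(\Pi(P_N\hat g)(x)-g(x))^2\le(c^2+b^2)\big(\tfrac12\log N+C\big).$$

One-sided continuity and Fatou's lemma extend this to the endpoints of the cells. The stated choice of $N$ gives $b^2\le Cc^2/\log(1/c)$ and $\log N=\beta^{-1}\log(1/c)+O(\log\log(1/c))$, as required.

*Upper bound in (b).* Let $N=\lceil c^{-1/\min(\beta,1)}\rceil$ and apply $B$ to $(\hat g(i/N))_{i=1}^N$. By (4.6), the error $\eta_i$ of the $i$-th value satisfies $E\exp(\eta_i^2/c^2)\le2(1+\log_2N)$. Jensen's inequality gives $E\eta_i^2\le c^2\log(2+2\log_2N)$. Extending the values to a step function adds at most $Lc$ to the error.

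*Lower bounds in (a) and (b).* Fix an increasing $C^\infty$-function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. By scaling, there is $\lambda=\lambda(\beta,L)\in(0,1]$ such that, for every $x_0$,

$$M\psi\big((\cdot-x_0)/\ell\big)\in\mathcal G\qquad\text{whenever }0<\ell\le1,\ \ 0\le M\le\lambda\ell^\beta. \tag{4.7}$$

Extend $f\in\mathbb R^N$ by $f(0)=0$ and $f(N+1)=1$, and define a function $\mathcal Ef$ on $[0,1]$ by

$$\mathcal Ef\Big(\frac{i+t}{N+1}\Big)=M\big[(1-\psi(t))f(i)+\psi(t)f(i+1)\big],\qquad0\le t\le1,\ \ i=0,\dots,N.$$

Use Proposition 4.2 with $N+1=\lfloor(c\log(1/c))^{-1/\beta}\rfloor$ and $\gamma=1/(2H_N)$. Then $\mathcal Eg^s(x)=M\psi((N+1)x-s)$, which belongs to $\mathcal G$ if $M\le\lambda c\log(1/c)$. This holds for small $c$ with both choices of $M$ below.

At each $x$, the error of $\mathcal E\hat g$ is $M$ times a nonrandom convex combination of errors of $\hat g$. Its $p$-th absolute moment is therefore at most $M^p\gamma/p$. For any $T$, the vector with entries $M^{-1}T(\mathcal E\hat g)(i/(N+1))$ is an increasing estimator, so (4.4) yields

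$$\max_sR(T(\mathcal E\hat g),\mathcal Eg^s)\ge M^2\,\frac{H_N-1}{8H_N}. \tag{4.8}$$

For (a) take $M^2=4c^2H_N$. The initial risk is at most $c^2$, and the right-hand side of (4.8) equals $c^2(H_N-1)/2$. Since $H_N=\beta^{-1}\log(1/c)+O(\log\log(1/c))$, this proves (a). The second bound in (4.4) gives the statement in probability made after the theorem.

For (b) take $M^2=c^2\log(1/\gamma)$. The error $\eta$ of $\mathcal E\hat g$ at any point satisfies

$$E\exp(\eta^2/c^2)\le1+\gamma\sum_{k\ge1}\frac{(M/c)^{2k}}{k!}\le1+\gamma\exp(M^2/c^2)=2,$$

and the right-hand side of (4.8) is $(\frac18+o(1))c^2\log\log(1/c)$.

*Part (c).* The constant $1/2$ gives the upper bound. For the lower bound take integers $m\ge c^{-2}$ and $k\ge1$, and put $N=2^{km}$. Let $s\in\{0,\dots,N-1\}$ and $g^s(i)=I\{i>s\}$ for $0\le i\le N$. We transfer functions of $i$ to $[0,1]$ by $i=\lfloor Nx\rfloor$.

Divide the $km$ binary digits into $m$ groups of size $k$, and let $\pi_j$ set the digits of group $j$ to zero. We observe a uniformly chosen $j$ together with $\pi_j(s)$. Put $\hat g(i)=I\{\pi_j(i)>\pi_j(s)\}$ for $i<N$, and $\hat g(N)=1$. An error at $i$ is possible only if the leading digit in which $i$ and $s$ differ belongs to group $j$. Hence $R(\hat g,g^s)\le1/m\le c^2$.

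Let $\tilde g$ be an increasing estimator. After truncation we may assume that its values lie in $[0,1]$. Give $s$ the uniform prior. Conditionally on the data, $s$ is uniform on $2^k$ values, so $\Delta=\tilde g(s+1)-\tilde g(s)$ satisfies $E\Delta\le2^{-k}$. Consequently,

$$\max_sR(\tilde g,g^s)\ge\tfrac12E\big[\tilde g(s)^2+(1-\tilde g(s+1))^2\big]\ge\tfrac14E(1-\Delta)^2\ge\tfrac14(1-2^{-k})^2 .$$

Now let $k\to\infty$. □

### 4.4 Proof of Theorem 3.3.

(a) Put $m=\lceil c^{-2/(2\beta+1)}\rceil$, $\ell=1/(4m)$ and $M=\lambda\ell^\beta$. By (4.7), $g(x)=M\psi((x-\frac12)/\ell)$ belongs to $\mathcal G$. Choose $j$ uniformly from $\{1,\dots,m\}$ and let

$$\hat g(x)=g(x)+M\,I\{2\ell(j-1)<x\le2\ell j\}.$$

Then $R(\hat g,g)=M^2/m\le c^2$. Moreover, $\hat g\ge0$, $\hat g(0)=0$, $\hat g(1)=M$, and $\hat g=M$ on a set of measure at least $\frac12+\ell$.

Hence $\Phi(\hat g)(y)<\frac12$ for $y<M$, and $\hat g_I(\frac12)=M$. With $\kappa=K(M/(2a))\ge\frac12$ we also have, for $y\le M/2$,

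$$\Psi(\hat g)(y)\le(\tfrac12-\ell)\kappa+(\tfrac12+\ell)(1-\kappa)\le\tfrac12,$$

so $\hat g_{SI}(\frac12)\ge M/2$. The assertion follows because $g(\frac12)=0$ and $M\ge\lambda8^{-\beta}c^{2\beta/(2\beta+1)}$.

(b) Put $e=\hat g-g$ and $t=|\hat g_I(x)-g(x)|$. If $\hat g(0)>\hat g(1)$, then $e(1)\le\hat g_I(x)-g(x)\le e(0)$. Suppose now that $t>2\max\{|e(0)|,|e(1)|\}$, so that $\hat g(0)\le\hat g_I(x)\le\hat g(1)$, and let $\ell=(t/(2L))^{1/\beta}$.

Consider the case $\hat g_I(x)=g(x)+t$. This value exceeds $\hat g(0)$, so $\Phi(\hat g)(y)\le x$ for all $y<g(x)+t$. The set $\{\hat g<g(x)+t\}$ therefore has measure at most $x$. From $\hat g(1)\ge g(x)+t$ we get $g(1)-g(x)>t/2$, and thus $x+\ell<1$. On $[0,x+\ell]$ we have $g\le g(x)+t/2$, so $e\ge t/2$ on a set of measure at least $\ell$.

In the case $\hat g_I(x)=g(x)-t$, the same reasoning shows that $\{\hat g\le g(x)-t\}$ has measure at least $x$ and that $x>\ell$. Since $g\ge g(x)-t/2$ on $[x-\ell,1]$, we get $e\le-t/2$ on a set of measure at least $\ell$.

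In both cases $\int e^2\ge\ell t^2/4$. Hence, whatever the value of $t$,

$$t^2\le4e(0)^2+4e(1)^2+C\Big(\int_0^1e^2\Big)^{2\beta/(2\beta+1)}.$$

Taking expectations and using Jensen's inequality completes the proof. □

### 4.5 Proof of Theorem 3.4.

Let the weights sum to one, and write $w(S)=\sum_{i\in S}w_i$. For $\zeta\in\mathbb R^N$, with positive and negative parts $\zeta_+$ and $\zeta_-$, put

$$U_i(\zeta)=\max_{k\le i}\overline{\zeta_+}[k,i],\qquad V_i(\zeta)=\max_{l\ge i}\overline{\zeta_-}[i,l].$$

Taking $l=i$ and $k=i$ in (2.1), respectively, we obtain for increasing $g$

$$-V_i(\zeta)\le\Pi_w(g+\zeta)(i)-g(i)\le U_i(\zeta). \tag{4.9}$$

The next proposition is a discrete form of the weighted maximal inequality of Fefferman and Stein (1971). We include its proof for the sake of the constants.

**Proposition 4.3** *Let $S\subset\{1,\dots,N\}$, $\delta=w(S)>0$ and $D_j=\max_{k\le j\le l}w(S\cap[k,l])/w([k,l])$. Then*

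$$\sum_{i\in S}w_i\big(U_i(\zeta)^2+V_i(\zeta)^2\big)\le4\sum_jw_jD_j\zeta(j)^2,\qquad\sum_jw_jD_j\le\delta\Big(1+2\log\frac1\delta\Big).$$

**Proof of Proposition 4.3.** Let $y>0$. The set $\{i:U_i(\zeta)>y\}$ can be covered by disjoint blocks on which $\zeta_+$ has mean greater than $y$. Indeed, choose such a block ending at the largest element of the set, and repeat to the left of it. On each of these blocks $A$, the mean of $(\zeta-y/2)_+$ exceeds $y/2$, and $D_j\ge w(S\cap A)/w(A)$ for $j\in A$. Summing over the blocks gives

$$w\{i\in S:U_i(\zeta)>y\}\le\frac2y\sum_jw_jD_j(\zeta(j)-y/2)_+ .$$

Multiply by $2y$ and integrate over $y>0$ to obtain $\sum_{i\in S}w_iU_i(\zeta)^2\le4\sum_jw_jD_j\zeta_+(j)^2$. The same argument applies to $V_i$ and $\zeta_-$, and the first inequality follows.

The set $\{j:D_j>y\}$ is a union of blocks $A$ with $w(A)<w(S\cap A)/y$. In a minimal subcover each index lies in at most two blocks, so the set has weight at most $\min\{1,2\delta/y\}$. Integrating over $0<y\le\delta$ and $\delta<y<1$ gives the second inequality. □

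**Proof of Theorem 3.4.** (a) Define

$$r_i(w)=\max_{1\le k\le m}E\big[U_i(Z^k)^2+V_i(Z^k)^2\big].$$

By (4.9) it suffices to find positive weights with $\max_ir_i(w)\le(4+8\log m+\varepsilon)c^2$. Since $U_i(\zeta)^2+V_i(\zeta)^2\le\sum_j\zeta(j)^2$, each $r_i$ is bounded by $Nc^2$. By dominated convergence it is continuous on the set of positive weights.

Partition the indices into sets $S_1,\dots,S_m$ according to a value of $k$ that attains the maximum, and put $\delta_k=w(S_k)$. Proposition 4.3 shows that, for every $w$,

$$\sum_iw_ir_i(w)\le4c^2\sum_{k:\,\delta_k>0}\delta_k\Big(1+2\log\frac1{\delta_k}\Big)\le(4+8\log m)c^2. \tag{4.10}$$

It remains to pass from this average to the maximum. For $\tau>0$ consider the continuous map

$$w\mapsto\Big(\frac{\exp(\tau r_i(w))}{\sum_j\exp(\tau r_j(w))}\Big)_{i=1}^N .$$

It sends the compact convex set $\{w:\sum_iw_i=1,\ \min_iw_i\ge\exp(-\tau Nc^2)/N\}$ into itself. By Brouwer's theorem it has a fixed point $w$. There $\tau r_i(w)=\Lambda+\log w_i$, with $\Lambda$ independent of $i$, and so

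$$\tau\max_ir_i(w)\le\Lambda=\tau\sum_iw_ir_i(w)-\sum_iw_i\log w_i\le\tau\sum_iw_ir_i(w)+\log N.$$

For large $\tau$ the assertion follows from (4.10).

(b) Use the model of Proposition 4.2 on the first $m-1$ coordinates, and set $g^s(i)=\hat g(i)=1$ on the remaining ones. Let $M^2=2c^2/\gamma$. For $s=0,\dots,m-1$, let $Z^{s+1}$ have the law of $M(\hat g-g^s)$ under $P_s$. By (4.3), $EZ^{s+1}(i)^2\le c^2$. By (4.4), for every $T$ there is an $s$ with

$$R\big(T(Mg^s+Z^{s+1}),Mg^s\big)\ge\tfrac12(H_{m-1}-1)c^2\ge\tfrac12(\log m-1)c^2 .\qquad\square$$
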